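\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}

\title{A direct construction of the critical rules\\ of an antimatroid given by Horn rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set $\cR$ of Horn rules on a finite set determines an antimatroid $\cA(\cR)$.
Yoshikawa, Hirai, and Makino proved that membership and inference for $\cA(\cR)$
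are decidable in linear time, and that its critical rules, which form its smallest
representation, are computable in quadratic time.
We give a short self-contained proof of these results.
The simplification concerns the critical rules.
We attach one member of the antimatroid to each nontrivial input rule, keep the
maximal ones for each head, and show that their outer fringes are the bodies of
the critical rules.
The argument uses neither the theory of circuits nor prime implicates, and it yields
the minimality theorem of Korte and Lov\'asz instead of assuming it.
For $m$ rules of total size $l$ on at most $l$ elements, the running time is $O(ml)$,
in place of $O(l^2)$.
\end{abstract}

\begin{quote}
{\bf Keywords:} Antimatroids; Horn rules; Critical circuits; AND/OR precedence constraints
\end{quote}

\section{Introduction}

Let $Q$ be a finite set. We write $X+x$ for $X\cup\{x\}$ and $X-x$ for $X\setminus\{x\}$.
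A family $\cA\subseteq 2^Q$ containing $\emptyset$ is an {\em antimatroid} if it has two properties:
\begin{description}
\item[(Union-closedness)] $X,Y\in\cA$ implies $X\cup Y\in\cA$.
\item[(Accessibility)] $\emptyset\neq X\in\cA$ implies $X-x\in\cA$ for some $x\in X$.
\end{description}
The set $Q$ itself need not be a member.
Every $X\subseteq Q$ contains a largest member of $\cA$, written $X^\circ$.
The {\em outer fringe} of a member $X$ is
\[
\Gamma(X):=\{x\in Q\setminus X\mid X+x\in\cA\}.
\]
In educational applications a member is a state of knowledge, and its outer fringe
lists the items that can be learned next.

A {\em (Horn) rule} $(A,q)$ has a {\em body} $A\subseteq Q$ and a {\em head} $q\in Q$.
It {\em rejects} the sets that contain $q$ and are disjoint from $A$, and {\em accepts} all others.
It is {\em trivial} if $q\in A$.
The sets accepted by every rule of a set $\cR$ form a union-closed family $\cK(\cR)$.
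This family contains a largest antimatroid $\cA(\cR)$ (see Section~\ref{sec:rules}),
and we say that $\cR$ {\em represents} $\cA(\cR)$.

Yoshikawa, Hirai, and Makino~\cite{YHM} showed how to compute with $\cA(\cR)$ when only $\cR$ is given.
Let $m:=|\cR|$, and let $l=l(\cR):=\sum_{(A,q)\in\cR}(|A|+1)$ be the {\em size} of $\cR$.
As in \cite{YHM}, all running times assume $l\geq|Q|$.
The {\em membership problem} asks whether a given set lies in $\cA(\cR)$.
The {\em inference problem} asks whether a given rule accepts every member of $\cA(\cR)$.

\begin{thm}[{\cite[Theorems 1.2 and 1.3]{YHM}}]\label{thm:linear}
Given $\cR$, membership and inference for $\cA(\cR)$ are decidable in $O(l)$ time.
\end{thm}

Our main subject is the harder task of making $\cR$ as small as possible.
For an antimatroid $\cA$ and a rule $(A,q)$, put
\[
M(A,q):=(Q\setminus(A+q))^\circ,
\]
the largest member that avoids both the body and the head.
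A nontrivial rule $(B,q)$ is {\em critical} for $\cA$ if $M=M(B,q)$ satisfies
\begin{equation}\label{eq:critical}
M+q\notin\cA,\qquad M+q+b\in\cA\quad(b\in B).
\end{equation}
This is the condition of \cite[Section 2.3]{YHM} for $(B+q,q)$ to be a {\em critical circuit}
in the sense of Korte and Lov\'asz~\cite{KL}, written for members of $\cA$ instead of their complements.
The main theorem is the following. Since $m\leq l$, it contains the $O(l^2)$ bound
of \cite[Theorem 1.4]{YHM}.

\begin{thm}\label{thm:main}
Given any set $\cR$ of $m$ rules of size $l\geq|Q|$, the critical rules of $\cA(\cR)$
can be computed in $O(ml)$ time.
\end{thm}

We deduce it from an explicit description of the output.

\begin{thm}\label{thm:formula}
Let $\cR$ be a set of nontrivial rules, and fix $q\in Q$.
The map $M\mapsto(\Gamma(M),q)$ is a bijection from the inclusion-maximal sets in
$\{M(A,q)\mid (A,q)\in\cR\}$ onto the critical rules of $\cA(\cR)$ with head $q$.
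\end{thm}

The idea is to consider the members $X$ with $X+q\notin\cA(\cR)$.
They are exactly the members contained in some $M(A,q)$ with $(A,q)\in\cR$,
and condition~\eqref{eq:critical} singles out the maximal ones.
The same argument explains why the critical rules are the right output.

\begin{cor}[{\cite{KL}, \cite[Corollary 3.11]{YHM}}]\label{cor:minimal}
The set $\cR^*$ of critical rules of an antimatroid $\cA$ represents $\cA$.
It arises from any representation $\cR$ of $\cA$ by deleting rules and shrinking bodies.
In particular $|\cR^*|\leq|\cR|$, and $l(\cR^*)<l(\cR)$ unless $\cR=\cR^*$.
\end{cor}

\paragraph{Related work.}
The algorithm in \cite{YHM} rewrites $\cR$ step by step, with one inference test for every
element of every body and one for every rule.
After checking that the rewriting preserves the antimatroid, the proof identifies the output
by means of three results: the equivalence of Horn rules with rooted-set representations,
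the correspondence between circuits and prime implicates, and the Korte--Lov\'asz theorem
on critical circuits \cite[Theorem 2.5, Proposition 2.7, Theorem 2.6]{YHM}.
The last of these is quoted from \cite{KL,KLS}.
Our proof uses none of the three, and it does no rewriting.
Its closest antecedent in \cite{YHM} is Lemma 3.10 there, which forms $M(B,q)$ for a critical
rule in order to find an input rule with body containing $B$.
We go in the opposite direction and form these sets for the input rules.

In scheduling, rules are known as AND/OR precedence constraints.
M\"ohring, Skutella, and Stork~\cite{MSS} gave linear time feasibility and inference
algorithms for them. That paper also treats the unique minimal reduction of a feasible
system (the case $Q\in\cA(\cR)$), obtained by successive removal of redundancies.\footnote{This
account of the minimal reduction in \cite{MSS}, and the attribution of the closure-minimality
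description to Wild, are from memory and have not been rechecked against the originals.}
Our proof of Theorem~\ref{thm:linear} is the greedy method of \cite{MSS,YHM}, with counters as in
Horn satisfiability~\cite{DG}. We include it for completeness and claim nothing new about it.

Critical circuits have several known descriptions.
One of them, by minimality of the closure of the body, is found in the work of
Wild~\cite{Wild94,Wild17}, and Lemma~\ref{lem:critical} below should be regarded as a variant of it.
Outer fringes are dual to sets of extreme points, which are the premises of optimum
implicational bases of convex geometries~\cite{Wild94,MNV}.
For the computation of critical bases in acyclic convex geometries, see~\cite{DNV}.
Our contribution is to read the critical rules directly from an arbitrary representation,
and to base the whole proof on that observation.

\paragraph{Organization.}
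Section~\ref{sec:prelim} proves two elementary lemmas on adding an element to a member.
Section~\ref{sec:algo} proves the results stated above; no external result is used there.
Section~\ref{sec:concl} comments on the quadratic bound.

\section{Preliminaries}\label{sec:prelim}

Let $\cA$ be an antimatroid and let $q\in Q$.
Call a member $X\in\cA$ {\em $q$-locked} if $X+q\notin\cA$.
Equivalently, $q$ lies in neither $X$ nor $\Gamma(X)$.

\subsection{Outer fringes}

The first lemma is the standard augmentation property; see~\cite{KLS}.

\begin{lem}\label{lem:fringe}
If $X,Y\in\cA$ and $Y\not\subseteq X$, then $Y$ meets $\Gamma(X)$.
\end{lem}
\begin{proof}
Take a minimal member $Z\subseteq Y$ with $Z\not\subseteq X$, and take $z\in Z$ with $Z-z\in\cA$.
Minimality gives $Z-z\subseteq X$. Hence $z\notin X$ and $X+z=X\cup Z\in\cA$.
\end{proof}

\subsection{The antimatroid of a set of rules}\label{sec:rules}

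We recall the construction of $\cA(\cR)$ \cite{Doignon,YHM}.
A {\em tight path} is a sequence of sets that starts at $\emptyset$ and grows by one element at each step.
Let $\cK$ be a union-closed family containing $\emptyset$, and consider the endpoints of the
tight paths in $\cK$. They form an accessible family.
This family is union-closed: tight paths $X_0,\ldots,X_s$ and $Y_0,\ldots,Y_t$ give the tight path
$X_0,\ldots,X_s,X_s\cup Y_1,\ldots,X_s\cup Y_t$ once repetitions are dropped.
It contains every antimatroid inside $\cK$, by the accessibility of that antimatroid.
Thus it is the largest antimatroid in $\cK$. For $\cK=\cK(\cR)$ we obtain $\cA(\cR)$.

The second lemma is the only link between the rules and the antimatroid that we need
(compare \cite[Lemma 3.2]{YHM}).

\begin{lem}\label{lem:locked}
Let $\cR$ consist of nontrivial rules, let $X\in\cA(\cR)$, and fix $q\in Q$.
The following are equivalent:
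\begin{itemize}
\item[{\rm (i)}] $X$ is $q$-locked in $\cA(\cR)$.
\item[{\rm (ii)}] $X\cap(A+q)=\emptyset$ for some $(A,q)\in\cR$.
\item[{\rm (iii)}] $X\subseteq M(A,q)$ for some $(A,q)\in\cR$.
\end{itemize}
\end{lem}
\begin{proof}
Conditions (ii) and (iii) are equivalent by the definition of $M(A,q)$.
If $q\in X$, then (i) and (ii) both fail, so let $q\notin X$.
Since $X$ ends a tight path in $\cK(\cR)$, condition (i) says that some rule of $\cR$ rejects $X+q$.
A rule with head other than $q$ accepts $X+q$, because it accepts $X$.
A nontrivial rule $(A,q)$ rejects $X+q$ exactly when $X\cap A=\emptyset$.
\end{proof}

\section{Algorithms}\label{sec:algo}

Trivial rules reject nothing, and they can be deleted in $O(l)$ time.
We therefore assume that $\cR$ has none, keeping $l$ for the size of the original input.
Put $\cA:=\cA(\cR)$.

\subsection{Membership and inference}

\begin{lem}\label{lem:greedy}
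For any $X\subseteq Q$, the sets $X^\circ$ and $\Gamma(X^\circ)$ can be computed in $O(l)$ time.
\end{lem}
\begin{proof}
Start from $S=\emptyset$, and add an element of $X\cap\Gamma(S)$ to $S$ as long as there is one.
Throughout, $S$ is a member contained in $X$.
At the end $X^\circ$ misses $\Gamma(S)$, so $S=X^\circ$ by Lemma~\ref{lem:fringe}.

To implement this, call a rule {\em live} while its body misses $S$, and maintain the number
$c(x)$ of live rules with head $x$. Lemma~\ref{lem:locked} gives
\[
\Gamma(S)=\{x\in Q\setminus S\mid c(x)=0\}.
\]
Keep $X\cap\Gamma(S)$ on a stack, and list in advance, for each $x$, the rules whose body contains $x$.
When $x$ moves from the stack to $S$, scan its list.
For each live rule found, mark it dead and decrease the counter of its head; push that head if
it lies in $X$ and its counter has just become zero.
Each element is pushed at most once and each list is scanned at most once, so the time is $O(l)$.
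\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
A set $X$ is a member if and only if $X^\circ=X$.
A rule $(A,q)$ accepts all members if and only if no member disjoint from $A$ contains $q$,
that is, $q\notin(Q\setminus A)^\circ$. Apply Lemma~\ref{lem:greedy}.
\end{proof}

\subsection{Computing critical rules}

The next lemma holds in any antimatroid and does not refer to $\cR$.

\begin{lem}\label{lem:critical}
A rule $(B,q)$ is critical if and only if $B=\Gamma(M)$ for a maximal $q$-locked member $M$.
Any such $M$ equals $M(B,q)$.
\end{lem}
\begin{proof}
(If part).
Let $M$ be a maximal $q$-locked member and let $B=\Gamma(M)$.
Then $q\notin B$, and $M$ avoids $B+q$.
By Lemma~\ref{lem:fringe}, $M$ contains every member that avoids $B$. Hence $M=M(B,q)$.
For $b\in B$, the larger member $M+b$ is not $q$-locked, so $M+q+b\in\cA$.
Thus \eqref{eq:critical} holds.

(Only-if part).
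Let $(B,q)$ be critical. Then $M:=M(B,q)$ is $q$-locked.
A $q$-locked member $X\supseteq M$ contains no $b\in B$, since otherwise
\[
X+q=X\cup(M+q+b)\in\cA.
\]
So $X$ avoids $B+q$, and $X=M$. Thus $M$ is maximal.
The definition of $M$ gives $\Gamma(M)\subseteq B+q$.
For each $b\in B$, Lemma~\ref{lem:fringe} applied to $M$ and $M+q+b$ shows that $\Gamma(M)$
contains $q$ or $b$. Since $q\notin\Gamma(M)$, we get $\Gamma(M)=B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
By Lemma~\ref{lem:locked}, the sets $M(A,q)$ with $(A,q)\in\cR$ are $q$-locked, and every
$q$-locked member lies in one of them.
So the maximal sets among them are the maximal $q$-locked members.
Apply Lemma~\ref{lem:critical}.
\end{proof}

All that remains is to select the maximal sets from a list.

\begin{algo}[to list the critical rules]\label{algo:critical}\
\begin{algorithmic}[1]
\REQUIRE Nontrivial rules $\cR=\{(A_1,q_1),\ldots,(A_m,q_m)\}$.
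\ENSURE The critical rules of $\cA(\cR)$, each once.
\STATE $I\leftarrow\{1,\ldots,m\}$
\FOR{$i=1,\ldots,m$}
  \STATE Compute $M_i:=M(A_i,q_i)$ and $\Gamma(M_i)$, using all of $\cR$.
  \IF{$q_j=q_i$ and $A_j\cap M_i=\emptyset$ for some $j\in I-i$}
    \STATE $I\leftarrow I-i$
  \ELSE
    \STATE Output $(\Gamma(M_i),q_i)$.
  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $q$, and consider only the indices of rules with head $q$.
Since $q\notin M_i$, the test $A_j\cap M_i=\emptyset$ in line 4 means $M_i\subseteq M_j$.
Hence a maximal set never loses its last index in $I$.
If distinct indices $i,j$ both survive, then $M_i\not\subseteq M_j$, as otherwise $i$ would
have been removed in its turn.
The surviving indices therefore list exactly the maximal sets, each once.
By Theorem~\ref{thm:formula} the output is correct.

Line 3 takes $O(l)$ time by Lemma~\ref{lem:greedy}.
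Line 4 also takes $O(l)$ time: mark the elements of $M_i$ and scan the input once.
The total is $O(ml)$.
\end{proof}

\begin{ex}
Let $Q=\{a,b,c,q\}$, with rules $(\{a\},b)$, $(\{a,b\},q)$, and $(\{a,c\},q)$.
Then $M_1=M_2=\{c\}$, $M_3=\emptyset$, and $\Gamma(\{c\})=\{a\}$.
The third index is removed because $M_3\subseteq M_2$.
The critical rules are $(\{a\},b)$ and $(\{a\},q)$.
\end{ex}

\begin{rem}
The case $Q\notin\cA$ needed no separate treatment.
If $q\notin Q^\circ$, then $Q^\circ$ is the only maximal $q$-locked member, and it gives the
critical rule $(\emptyset,q)$. The remaining critical rules are those of $\cA$ regarded as an
antimatroid on $Q^\circ$.
\end{rem}

\subsection{Minimality of the output}

\begin{proof}[Proof of Corollary~\ref{cor:minimal}]
Let $\cA$ be any antimatroid, let $X\in\cA\cap\cA(\cR^*)$, and fix $q\in Q$. Then
\begin{align*}
X+q\notin\cA(\cR^*)
&\iff X\cap(B+q)=\emptyset\ \text{ for some }(B,q)\in\cR^*\\
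&\iff X\subseteq M\ \text{ for some maximal $q$-locked member $M$ of }\cA\\
&\iff X+q\notin\cA.
\end{align*}
The first step is Lemma~\ref{lem:locked} for $\cR^*$, and the second is Lemma~\ref{lem:critical}.
For the third, every $q$-locked member lies in a maximal one, while $X\subseteq M$ and
$X+q\in\cA$ would give $M+q=M\cup(X+q)\in\cA$.
By induction on length, $\cA$ and $\cA(\cR^*)$ have the same tight paths.
Both are accessible, so they coincide.

Now let $\cR$ represent $\cA$, and delete its trivial rules.
By Theorem~\ref{thm:formula}, every critical rule is the image of a rule of $\cR$ under the map
\[
(A,q)\mapsto(\Gamma(M(A,q)),q).
\]
This map only shrinks bodies. Indeed, $\Gamma(M(A,q))$ lies in $A+q$ by the definition of
$M(A,q)$, and it omits $q$ because $M(A,q)$ is $q$-locked.
Keep one preimage of each critical rule, shrink it, and delete all other rules.
Every deletion and every proper shrinking lowers the size, which gives the last assertion.
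\end{proof}

\section{Concluding remarks}\label{sec:concl}

\paragraph{On the quadratic bound.}
The selection of extremal sets in Algorithm~\ref{algo:critical} is inherent in the problem.
Take distinct sets $A_1,\ldots,A_m$ with union $U$, a new element $q$, and the rules $(A_i,q)$ on $Q=U+q$.
Every subset of $U$ is a member, so $M_i=U\setminus A_i$ and $\Gamma(M_i)=A_i$.
By Theorem~\ref{thm:formula}, the critical bodies are the minimal sets among the $A_i$.
There are $m$ of them exactly when the $A_i$ form an antichain.
Borassi, Crescenzi, and Habib~\cite{BCH} showed that, under the Strong Exponential Time
Hypothesis, no algorithm decides whether a set family of total size $N$ is an antichain in
$O(N^{2-\varepsilon})$ time for a fixed $\varepsilon>0$.
Under that hypothesis, therefore, the bound in Theorem~\ref{thm:main} cannot be replaced
by $O(l^{2-\varepsilon})$.

\end{document}
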